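\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfa}{\boldsymbol{a}}
\newcommand{\bfb}{\boldsymbol{b}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfh}{\boldsymbol{h}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfzero}{\boldsymbol{0}}
\newcommand{\Clear}{\textsc{Clear}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Resolving degeneracy by the ratio test alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Kitahara--Mizuno bound counts the vertices visited by the simplex method, not its pivots. For this reason the simplex based Tardos' algorithm of Mizuno, Sukegawa and Deza is analyzed under a non-degeneracy assumption. We remove the assumption at a quasi-polynomial cost, changing only how ties are broken in the ratio test. For a totally unimodular $m\times n$ matrix and arbitrary costs, a deterministic tie-breaking rule limits Dantzig's rule to $n^{O(\log n)}$ consecutive degenerate pivots. For an integer matrix with subdeterminants at most $\Delta$, a randomized rule achieves $(n\Delta)^{O(\log m)}$. Both bounds hold for every entering rule that selects a reduced cost within a polynomial factor of the most negative one. In this generality the quasi-polynomial cost is unavoidable: on fractional matching problems, one such rule makes $n^{\Omega(\log n)}$ pivots whatever ratio test or right-hand side perturbation is used.
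\end{abstract}

\noindent
{\bf Keywords}: simplex method, degeneracy, stalling, Tardos' algorithm, total unimodularity

\section{Introduction}

Tardos~\cite{Ta86} showed in 1986 that a linear program with a small integer coefficient matrix can be solved in strongly polynomial time through a sequence of rounded problems. Building on Orlin~\cite{Or86} and Mizuno~\cite{Mi16}, Mizuno, Sukegawa and Deza~\cite{MSD} gave a version for totally unimodular matrices in which every rounded problem is solved by the primal simplex method with Dantzig's rule. Their analysis rests on the bound of Kitahara and Mizuno~\cite{KM13} on the number of distinct basic solutions generated. To turn it into a bound on pivots, they assume that all the auxiliary problems are non-degenerate. This is a strong assumption, since rounding the right-hand side to small integers itself creates degeneracy.

Most known bounds on degenerate pivots require a different choice of the entering variable. This is the case for the randomized polynomial simplex methods for totally unimodular problems~\cite{BGR15,DH16,DF94}, and for the recent results of Kukharenko and Sanit\`a~\cite{KS24}, Black, Kafer and Sanit\`a~\cite{BKS26}, and Sanit\`a~\cite{Sa26}. A strongly polynomial algorithm for general linear programs has also been announced~\cite{SP26}, but this does not bound the pivots of a given rule. The classical remedies keep the entering rule and act on the leaving variable. The lexicographic rule~\cite{DOW55} and Wolfe's recursive perturbation~\cite{Wo63} ensure finiteness. For network matrices, Cunningham's strongly feasible trees~\cite{Cu76} do much more: Orlin~\cite{Or85} showed that they make Dantzig's rule polynomial when the right-hand side is small. To our knowledge, no subexponential bound of this kind was known for general totally unimodular matrices.

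We prove a quasi-polynomial bound by running Wolfe's recursion with small integer perturbations, chosen so that its depth is logarithmic. Random perturbations work for every matrix with small subdeterminants. For totally unimodular matrices we obtain deterministic ones by adapting the isolation technique of Fenner, Gurjar and Thierauf~\cite{FGT16} and Gurjar, Thierauf and Vishnoi~\cite{GTV21}. The algorithm of~\cite{MSD} then needs $n^{O(\log n)}$ pivots without any non-degeneracy assumption. We also prove a matching lower bound against all ratio tests, inspired by the differencing method of Karmarkar and Karp~\cite{KK82}. The lower bound uses a matrix with half-integral tableaux and an approximate form of Dantzig's rule. We do not settle whether a polynomial bound holds for totally unimodular matrices, or for Dantzig's rule exactly.

\section{A recursive ratio test}

\subsection{Formulation and main results}

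Let $A\in\bbR^{m\times n}$ have rank $m$, where $1\le m<n$, and consider
\begin{equation}\label{P}
\begin{array}{ll}
\text{minimize} & \bfc^\top\bfx\\
\text{subject to} & A\bfx=\bfb,\ \bfx\ge\bfzero .
\end{array}
\end{equation}
For a basis $B$, let $T=A_B^{-1}A$ be the tableau, $\bar{\bfc}$ the reduced cost vector, and $B(i)$ the index that is basic in row $i$. A \emph{stall} is a maximal sequence of consecutive degenerate pivots.

Let $\Delta$ be an integer such that every row of every tableau is proportional to an integer vector with entries in $[-\Delta,\Delta]$. By Cramer's rule, the largest absolute subdeterminant of an integer matrix $A$ has this property. In particular, we can take $\Delta=1$ if $A$ is totally unimodular.

For $0<\alpha\le1$, an \emph{$\alpha$-rule} is an entering rule which, whenever a reduced cost is negative, selects a column $j$ with
\[
\bar c_j\le\alpha\min_k\bar c_k .
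\]
The choice may depend on the whole history. Dantzig's rule has $\alpha=1$, and the steepest edge rule has $\alpha=(1+m\Delta^2)^{-1/2}$. If $A$ is totally unimodular and $\bfc\neq\bfzero$ is integer, every entering rule is an $\alpha$-rule with $1/\alpha=(m+1)\|\bfc\|_\infty$.

\begin{thm}\label{thm:upper}
Apply the simplex method to $(\ref{P})$ from any feasible basis, using any $\alpha$-rule and the ratio test of Section~\ref{sec:alg}. The following hold for all $\bfb$ and $\bfc$.
\begin{itemize}
\item[(i)] If $A$ is totally unimodular, every stall of the deterministic version has length $(n/\alpha)^{O(\log n)}$.
\item[(ii)] Every stall of the randomized version has expected length $(n\Delta/\alpha)^{O(\log 2m)}$, conditionally on the pivots that precede it.
\end{itemize}
\end{thm}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

\begin{cor}\label{cor:tardos}
With the deterministic ratio test, the algorithm of Mizuno, Sukegawa and Deza performs $n^{O(\log n)}$ pivots on every totally unimodular instance, degenerate or not.
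\end{cor}
\begin{proof}
See the end of Section~\ref{sec:upper}.
\end{proof}

The next theorem, applied with $\bfb=\bfzero$, shows that the exponent in Theorem~\ref{thm:upper}(ii) is optimal up to a constant factor.

\begin{thm}\label{thm:lower}
For every $t\ge1$ there are a $0/1$ matrix $A$ with $m=5^t$ rows, $n=O(m^9)$ columns and $\Delta=2$, an integer vector $\bfc$ with $\|\bfc\|_\infty\le n$, a basis $B$ with $A_B=I$, and a $(1/n)$-rule with the following property. Starting from $B$, the rule performs at least
\[
5^{t(t-1)/2}=n^{\Omega(\log n)}
\]
pivots, no matter which positive entry of the entering column is taken as the pivot element at each step.
\end{thm}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

Only the sign of the pivot element is restricted. Theorem~\ref{thm:lower} therefore covers every $\bfb\ge\bfzero$, every tie-breaking rule, and every scheme that shifts the right-hand side between pivots. Finally, we record that the lexicographic rule cannot replace the proposed test in Theorem~\ref{thm:upper}. The example is an adaptation of Zadeh's~\cite{Za73}.

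\begin{prop}\label{prop:lex}
For every $k\ge1$ there is a totally unimodular instance with $m=2k$, $n=8k+2$ and $\bfb=\bfzero$ on which Dantzig's rule with the lexicographic ratio test performs at least $2^k-1$ pivots.
\end{prop}
\begin{proof}
See Section~\ref{sec:lex}.
\end{proof}

\subsection{A recursive ratio test}\label{sec:alg}

The entering column $j$ is selected at the start and again after every pivot, and is kept until the next pivot. Call a set $R$ of rows \emph{clear} if no reduced cost is negative, or if $T_{ij}\le0$ for all $i\in R$.

At each vertex, let $R_0$ be the set of rows whose basic variable is zero. If $R_0$ is not clear, call $\Clear(R_0,0)$. Once $R_0$ is clear, the ordinary simplex step detects optimality or unboundedness, or makes a non-degenerate pivot. The procedure $\Clear(R,\ell)$ is stated below. We set $W=n$ in the randomized version and $W=240n^5(n+1)$ in the deterministic version.

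\begin{description}
\item[Step 0 (initialization):]\mbox{}\\
Set $p:=1$.

\item[Step 1 (perturbation):]\mbox{}\\
\emph{Randomized version.} Draw $\bfu$ uniformly from $\{1,\dots,W\}^R$.\\
\emph{Deterministic version.} Set $p:=p+1$. If $p>W$ or $(3/2)^\ell>n$, return failure. Otherwise define $\bfu\in\{1,\dots,p\}^R$ by
\begin{equation}\label{cong}
u_i\equiv\sum_{k=1}^n T_{ik}2^k\pmod p\qquad(i\in R).
\end{equation}

\item[Step 2 (recursion):]\mbox{}\\
Let $Z=\{i\in R\mid u_i=0\}$. If $Z$ is clear, \textsc{go to Step 3}.\\
In the randomized version, if $|Z|>|R|/2$, \textsc{go to Step 1}.\\
Call $\Clear(Z,\ell+1)$. If it fails, \textsc{go to Step 1}. Otherwise, \textsc{go to Step 3}.

\item[Step 3 (pivoting):]\mbox{}\\
If $R$ is clear, return success. Otherwise pivot on an entry $T_{ij}>0$, $i\in R$, that minimizes $u_i/T_{ij}$. Update $\bfu$ as an additional column of the rows $R$, and \textsc{go to Step 2}.
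\end{description}

\subsection{Annotations of the proposed ratio test}

Each call has its own $p$ and $\bfu$, and all calls share the tableau. Every pivot made during $\Clear(R_0,0)$ is on a positive entry in a row of $R_0$. It is thus a degenerate pivot allowed by the usual ratio test for $(\ref{P})$. Likewise, the pivots made by $\Clear(Z,\ell+1)$ leave the vector $\bfu$ of its caller unchanged.

A \emph{round} of a call begins when Step 1 defines $\bfu$, and lasts until that call returns or goes back to Step 1. In the latter case the round is \emph{abandoned}. No pivot is undone, and the next round starts from the current basis. Apart from the choice of $\bfu$ and the abandoned rounds, the recursion is that of Wolfe~\cite{Wo63}.

A new vector $\bfu$ is positive, and it is only defined when $R$ is not clear. It is therefore followed at once by a pivot. As the depth of the recursion is $O(\log n)$, the test takes $O(mn)$ arithmetic operations per pivot. It needs no knowledge of $\alpha$ or $\Delta$. The randomized version never returns failure. Lemma~\ref{lem:det} shows that the deterministic call $\Clear(R_0,0)$ does not fail either.

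\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Lemma~\ref{lem:KM} is the argument of Kitahara and Mizuno~\cite{KM13}. We include the proof since we need it for $\alpha$-rules and for problems that may be unbounded. For $\rho\ge1$, let
\[
L(\rho)=\left\lceil\frac{(m+1)\rho}{\alpha}\ln\big((m+1)^2\rho\big)\right\rceil .
\]

\begin{lem}\label{lem:KM}
Consider a sequence of simplex pivots for $(\ref{P})$ that follows an $\alpha$-rule. If the positive coordinates of all visited basic solutions lie in $[\delta,\gamma]$, where $0<\delta\le\gamma$, then fewer than $(n+1)L(\gamma/\delta)$ of the pivots are non-degenerate.
\end{lem}
\begin{proof}
Let $M=(m+1)\gamma$, and add to $(\ref{P})$ a variable $x_0\ge0$ and the constraint $\sum_{k=0}^n x_k=M$. Every visited solution is feasible for the new problem, with $x_0\ge\delta$. Let $\bfx^*$ be an optimal solution of the new problem, and let $s_0,\dots,s_n\ge0$ be optimal dual slacks. A visited solution $\bfx$ with a negative reduced cost has gap
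\[
g(\bfx)=\bfc^\top\bfx-\bfc^\top\bfx^*=-\bar{\bfc}^\top\bfx^*\le M\,|\min_k\bar c_k| .
\]
A non-degenerate pivot raises the entering variable to at least $\delta$. It therefore multiplies the gap by at most $1-\alpha\delta/M$.

Split the non-degenerate pivots into consecutive blocks of $L(\gamma/\delta)$, and let $\bfx$ be the solution at the start of a complete block. Then $0<g(\bfx)=\sum_{k=0}^n s_kx_k$, and at most $m+1$ terms are positive. Hence some index $k$ has $x_k>0$ and $s_k\ge g(\bfx)/((m+1)M)$. Every solution $\bfx'$ visited from the end of the block onwards satisfies
\[
x'_k\le\frac{g(\bfx')}{s_k}\le(m+1)M\left(1-\frac{\alpha\delta}{M}\right)^{L(\gamma/\delta)}<\delta .
\]
Thus $k\ne0$ and $x'_k=0$. Different blocks yield different indices $k$, so there are at most $n$ complete blocks.
\end{proof}

Let $K=(n+1)L(m\Delta^2W)$. In both versions $K=(n\Delta/\alpha)^{O(1)}$.

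\begin{lem}\label{lem:round}
A round makes fewer than $K$ pivots in its own Step 3, and at most $K$ calls in its own Step 2.
\end{lem}
\begin{proof}
Let $B^0$, $T^0$, $\bar{\bfc}^0$ and $\bfu^0$ be the data at the start of the round, and let $T^0_R$ consist of the rows $R$ of $T^0$. The pivots of the round, including those of the recursive calls, are simplex pivots for
\[
\text{minimize }(\bar{\bfc}^0)^\top\bfx\quad\text{subject to }T^0_R\,\bfx=\bfu^0,\ \bfx\ge\bfzero .
\]
This problem has the same reduced costs as $(\ref{P})$ throughout the round, and $\bfu$ is the vector of its basic variables. The pivots in Step 3 are non-degenerate for it, because $Z$ is clear at that point.

Row operations preserve the identity
\[
u_i=\sum_{k\in R}T_{i,B^0(k)}\,u^0_k\qquad(i\in R).
\]
Each row of $T$ contains an entry $1$, so it is an integer vector with entries in $[-\Delta,\Delta]$ divided by a positive integer not exceeding $\Delta$. Hence $u_i=0$ or $1/\Delta\le u_i\le m\Delta W$. Lemma~\ref{lem:KM}, whose bound increases with the number of rows, gives the first claim. The number of calls exceeds the number of pivots in Step 3 by at most one.
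\end{proof}

We first treat the randomized version. A small random perturbation need not remove degeneracy, but it is likely to halve it at all bases simultaneously.

\begin{lem}\label{lem:rand}
Conditionally on the past, a round of the randomized version is abandoned with probability at most $1/n$.
\end{lem}
\begin{proof}
Let $r=|R|$ and $k=\lceil r/2\rceil-1$. If the round is abandoned, then $T^0_R\,\bfx=\bfu^0$ has a solution with at most $k$ nonzero coordinates. Thus $\bfu^0$ lies in the span of some $k$ columns of $T^0_R$. There are at most $n^k$ such spans. Each projects injectively onto some $k$ coordinates, and so contains at most $n^k$ points of $\{1,\dots,n\}^R$. The probability is at most $n^{2k-r}\le1/n$.
\end{proof}

Let $P(r)$ be the supremum, over all histories, of the expected number of pivots in a randomized call with $|R|\le r$, and let $P(0)=0$. By Lemma~\ref{lem:rand} and $n\ge2$, the $i$-th round takes place with probability at most $2^{1-i}$. If it does, Lemma~\ref{lem:round} bounds its expected number of pivots by $K(1+P(\lfloor r/2\rfloor))$. Therefore
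\[
P(r)\le2K\big(1+P(\lfloor r/2\rfloor)\big),\qquad\text{and so}\qquad 1+P(m)\le(2K+1)^{1+\log_2m}.
\]
This proves part (ii).

\medskip
For part (i), let $A$ be totally unimodular, so that every tableau is totally unimodular too. Let $\Lambda(R)\subseteq\bbR^n$ be the span of the rows $R$ of $T$. It does not change during $\Clear(R,\ell)$. The minimal supports of its nonzero vectors are the circuits of a regular matroid. Each of them is the support of a $\{0,\pm1\}$ vector of $\Lambda(R)$, unique up to sign, which we call \emph{elementary}; see~\cite{Ox11}. We use the following result.

\begin{thm}[Theorem 2.6 in Gurjar, Thierauf and Vishnoi~\cite{GTV21}]\label{thm:GTV}
If a regular matroid on $n\ge2$ elements has no circuit of size less than $g$, then it has at most $240n^5$ circuits of size less than $3g/2$.
\end{thm}

\begin{lem}\label{lem:det}
Suppose that $R\ne\emptyset$ and that every nonzero vector of $\Lambda(R)$ has at least $(3/2)^\ell$ nonzero entries. Then the deterministic call $\Clear(R,\ell)$ succeeds.
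\end{lem}
\begin{proof}
We use downward induction on $\ell$. If $(3/2)^\ell>n$, the hypothesis cannot hold. Otherwise, call an elementary vector of $\Lambda(R)$ \emph{short} if it has fewer than $(3/2)^{\ell+1}$ nonzero entries. By Theorem~\ref{thm:GTV} there are at most $240n^5$ short vectors up to sign.

For a short vector $\bfh$, the integer $\sigma(\bfh)=\sum_k h_k2^k$ satisfies $0<|\sigma(\bfh)|<2^{n+1}$. Taking one vector from each pair $\pm\bfh$, the product of these absolute values is less than $2^W$. On the other hand, $\operatorname{lcm}(1,\dots,W)\ge2^W$ for $W\ge7$; see Nair~\cite{Na82}. Hence some $p\in\{2,\dots,W\}$ divides none of the numbers $\sigma(\bfh)$.

Suppose that the call reaches the round with this $p$. The congruences $(\ref{cong})$ hold throughout the round, since every pivot element is $1$ and all row operations are integral. Consider a call $\Clear(Z,\ell+1)$ made in this round. We have
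\[
\Lambda(Z)=\{\bfh\in\Lambda(R)\mid h_{B(i)}=0\text{ for all }i\in R\setminus Z\}.
\]
A nonzero vector of $\Lambda(Z)$ with smallest support is therefore a multiple of an elementary vector $\bfh$ of $\Lambda(R)$. This $\bfh$ is the combination of the rows $i\in Z$ with the integer coefficients $h_{B(i)}$. Hence
\[
\sigma(\bfh)\equiv\sum_{i\in Z}h_{B(i)}u_i=0\pmod p,
\]
so $\bfh$ is not short. By induction $\Clear(Z,\ell+1)$ succeeds. The round is thus never abandoned, and by Lemma~\ref{lem:round} it ends with success.
\end{proof}

The hypothesis of Lemma~\ref{lem:det} is trivial for $\ell=0$, so $\Clear(R_0,0)$ succeeds. Let $P_\ell$ be the largest number of pivots in a deterministic call at depth $\ell$, successful or not. Then $P_\ell=0$ if $(3/2)^\ell>n$, and $P_\ell\le WK(1+P_{\ell+1})$ by Lemma~\ref{lem:round}. It follows that
\[
1+P_0\le(WK+1)^{1+\log_{3/2}n}=(n/\alpha)^{O(\log n)},
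\]
which completes the proof of Theorem~\ref{thm:upper}.

\medskip
It remains to derive Corollary~\ref{cor:tardos}. By~\cite[Section 3]{MSD}, the algorithm calls the two-phase simplex method at most $m$ times. Each phase is a totally unimodular problem with at most $m$ rows and $m+n$ columns, whose right-hand side is integer and at most $mn(m+n^2)+1$ in absolute value. If the algorithm stops at a reduced problem with zero right-hand side, that problem is of the same kind. Non-degeneracy is used in~\cite{MSD} only to count the pivots. We apply Lemma~\ref{lem:KM} with $\alpha=\delta=1$ and $\gamma=m(mn(m+n^2)+1)$. Each phase then has polynomially many non-degenerate pivots, and hence polynomially many stalls. Theorem~\ref{thm:upper}(i) bounds each stall by $n^{O(\log n)}$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We view the $m=5^t$ rows as nodes and set $H=20m^7$. For every vector $\bfa$ of the form $\bfe_p$ or $\bfe_p+\bfe_q$ with $p\ne q$, and every integer $w\in[-H,H]$, the problem has a column $\bfa$ of cost $-w$. We denote it by $(\bfa,w)$. Thus $n=(2H+1)m(m+1)/2$. For $\bfb=(1,\dots,1)^\top$ this is a fractional matching problem.

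Any $m-1$ linearly independent columns form a graph in which one component is a tree carrying no unit column. Alternating signs along that tree give a $\{0,\pm1\}$ vector $\bfh$ orthogonal to these columns. Every tableau row is proportional to $\bfh^\top A$ for such an $\bfh$, so we can take $\Delta=2$.

A basis determines $\bfy\in\bbR^m$ through the equations $\bfa^\top\bfy=w$ for its columns. The reduced cost of any column $(\bfa,w)$ is then $\bfa^\top\bfy-w$. The initial basis consists of the columns $(\bfe_p,0)$, and has $\bfy=\bfzero$. For now we allow every integer $w$; we check at the end that only $|w|\le H$ is used.

All the bases we meet are rooted forests. A root $r$ contributes a column $\bfe_r$, and a node $v$ with parent $v'$ contributes a column $\bfe_v+\bfe_{v'}$. Let $\bfh_v$ be the vector supported on the subtree of $v$, with entry $1$ at even distance from $v$ and $-1$ at odd distance. It has inner product $1$ with the column of $v$, and $0$ with the other basic columns. The entering rule uses three operations.

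\begin{itemize}
\item[$\circ$] \emph{Raise a root $r$ by an integer $d\ge1$.} Enter $(\bfe_r,y_r+d)$. The old column of $r$ must leave, and $\bfy$ increases by $d\bfh_r$.
\item[$\circ$] \emph{Cut a child $v$ of a root $r$.} Enter $(\bfe_v,y_v+1)$. Since $\bfe_v=(\bfe_v+\bfe_r)-\bfe_r$, the column of $v$ must leave. Then $v$ becomes a root and $\bfy$ increases by $\bfh_v$.
\item[$\circ$] \emph{Link two roots $r$ and $r'$.} Enter $(\bfe_r+\bfe_{r'},y_r+y_{r'}+1)$. The ratio test may remove the column of either root. If it removes that of $r$, then $r$ becomes a child of $r'$ and $\bfy$ increases by $\bfh_r$.
\end{itemize}

The ratio test has a choice only in a link. The strategy below tries to hang many pairs of nodes under one root, so that a single raise resets a smaller copy of the whole process. If the ratio test prevents this, the resulting forest offers a direction that brings $\bfy$ back, and the strategy tries again. Let $\lambda_\ell=1+10\ell m^5$.

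\begin{lem}\label{lem:game}
Let $0\le\ell\le t$ and let $S$ be a set of $5^\ell$ roots. There is a strategy that applies these operations to nodes of $S$, cuts only edges that it has created, and has the following properties for all outcomes of the links.
\begin{itemize}
\item[(a)] Either it runs forever, or it stops after at least $5^{\ell(\ell-1)/2}$ pivots with the initial forest restored and $y_p$ increased by exactly $\lambda_\ell$ for every $p\in S$.
\item[(b)] For $p\in S$, the value $y_p$ always stays within $(\ell+1)\lambda_\ell$ of its initial value.
\end{itemize}
\end{lem}
\begin{proof}
For $\ell=0$, raise the single node by $1$. Let $\ell\ge1$ and $k=5^{\ell-1}$. For $p\in S$, let $z_p$ be the change of $y_p$ since the start. Initially all $5k$ nodes of $S$ are \emph{active}. We repeat the following \emph{attempt} until it has been successful $k$ times. At the start of an attempt, all nodes of $S$ are roots and at least $4k+1$ of them are active.

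\begin{enumerate}
\item Raise every active node with $z_p<0$ to $z_p=0$.

\item Let $r$ be an active node with largest $z_r$, and put $\zeta=z_r$. Sort $4k$ other active nodes by their $z$-values and split them into $2k$ pairs of consecutive nodes. The differences within the pairs sum to at most $\zeta$. Keep the $k$ pairs $\{p_i,q_i\}$ with the smallest differences, so that
\begin{equation}\label{diff}
\sum_{i=1}^k|z_{p_i}-z_{q_i}|\le\zeta/2 .
\end{equation}

\item Link each of these pairs, and name its nodes so that $p_i$ is the root. Then link $r$ with $p_1,\dots,p_k$ in turn, stopping if $r$ becomes a child.

\item If $r$ has become a child of $p_j$, the attempt is \emph{unsuccessful}. The restriction of $\bfh_{p_j}$ to $S$ is now
\[
\bfh=-\bfe_r+\sum_{i=1}^j(\bfe_{p_i}-\bfe_{q_i}).
\]
Raise $p_j$ by $4m^3$. Then cut the edges created in this attempt, working from the roots downwards.

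\item If instead all $p_i$ have become children of $r$, the attempt is \emph{successful}. Raise $r$ by $\lambda_{\ell-1}$, which adds
\[
\lambda_{\ell-1}\Big(\bfe_r-\sum_{i=1}^k(\bfe_{p_i}-\bfe_{q_i})\Big)
\]
to $\bfz$. Cut all $p_i$, run the strategy for $\ell-1$ on $\{p_1,\dots,p_k\}$, and cut all $q_i$. Declare $r$ inactive.
\end{enumerate}

An attempt makes at most $4k\le m$ links and cuts outside the recursive run. Together they change each coordinate of $\bfz$ by at most $m$, and hence move $\bfz$ by at most $m^2$ in Euclidean norm. We call this change the \emph{drift}.

Let $\nu$ be the Euclidean norm of $\bfz$ on the active nodes. We claim that between attempts, after $s$ successful ones,
\begin{equation}\label{inv}
\nu\le9m^5+sm^2 .
\end{equation}
This holds initially, and item 1 does not increase $\nu$. During the recursive run in item 5, the sums $y_{p_i}+y_{q_i}$ stay fixed and the other nodes of $S$ do not move. By (a), a run that stops adds $\lambda_{\ell-1}\sum_i(\bfe_{p_i}-\bfe_{q_i})$ to $\bfz$. Apart from the drift, a successful attempt thus only adds $\lambda_{\ell-1}$ to $z_r$. Since $r$ becomes inactive, $\nu$ grows by at most $m^2$.

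Now consider an unsuccessful attempt. Take $\bfz$ and $\nu$ just after item 1, and restrict all vectors to the active nodes. By $(\ref{diff})$ we have $\bfz^\top\bfh\le-\zeta/2$. Since $\zeta\ge\nu/m$ and $\|\bfh\|_2^2\le m$,
\[
\|\bfz+4m^3\bfh\|_2^2\le\nu^2-4m^2\nu+16m^7 .
\]
If $\nu\ge8m^5$, the right-hand side is at most $(\nu-m^2)^2$, so $\nu$ does not increase even when the drift is added. If $\nu<8m^5$, the new norm is at most $8m^5+4m^4+m^2\le9m^5$, as $m\ge5$. This proves $(\ref{inv})$.

Inactive nodes do not move during later attempts. Outside the recursive runs, every $p\in S$ therefore satisfies
\[
|z_p|\le9m^5+m^3+m+\max\{4m^3,\lambda_{\ell-1}\}\le\lambda_\ell .
\]
A recursive run moves each $z_p$ by at most $\ell\lambda_{\ell-1}$ more. After the $k$-th successful attempt we raise every node of $S$ with $z_p<\lambda_\ell$ to $z_p=\lambda_\ell$, and stop. Thus (b) holds. If the strategy stops, it has completed $k$ recursive runs, and so has made at least $5^{\ell-1}5^{(\ell-1)(\ell-2)/2}=5^{\ell(\ell-1)/2}$ pivots. This proves (a).
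\end{proof}

The entering rule follows the strategy of Lemma~\ref{lem:game} with $\ell=t$, and switches to Dantzig's rule if the strategy stops. While the strategy runs,
\[
\|\bfy\|_\infty\le(t+1)\lambda_t\le10m^7=H/2 .
\]
An entering column $(\bfa,w)$ satisfies $w=\bfa^\top\bfy$ after its pivot. Hence $|w|\le H$, and the column belongs to the problem. Its reduced cost on entering is at most $-1$, while every reduced cost is at least $-2H\ge-n$. The rule is therefore a $(1/n)$-rule, which completes the proof of Theorem~\ref{thm:lower}.

\section{Proof of Proposition~\ref{prop:lex}}\label{sec:lex}

We use Zadeh's network in the recursive form of Disser and Skutella~\cite{DS19}. The network $N_0$ is an arc $s_0t_0$ of capacity $1$. The network $N_i$ adds to $N_{i-1}$ the arcs $s_is_{i-1}$ and $t_{i-1}t_i$ and the two \emph{cross arcs} $s_it_{i-1}$ and $s_{i-1}t_i$, all of capacity $2^{i-1}$.

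The arcs of $N_k$ other than the cross arcs form a spanning path. An $s_k$--$t_k$ flow of value $\theta$ is thus determined by the vector $\bfy\in\bbR^{2k}$ of its values on the cross arcs, which we list by decreasing $i$. Write the $8k+2$ lower and upper bounds on the arc flows as $\bfa_j^\top\bfy\ge w_j(\theta)$. Up to sign, the vectors $\bfa_j$ are the rows of a fundamental cycle matrix, so they form a totally unimodular matrix $A$. Let $c_j=-w_j(2^k)$ and $\bfb=\bfzero$. We start from the identity basis given by the bounds $\bfy\ge\bfzero$.

The lexicographic rule makes the same pivots as the simplex method with right-hand side $\bfb_\epsilon=(\epsilon,\dots,\epsilon^{2k})^\top$, for small $\epsilon>0$. For $0\le\theta\le2^i$, let $\phi_i(\theta)$ be the minimum cost of a flow of value $\theta$ in $N_i$, where the cross arcs have the costs $\bfb_\epsilon$ and the other arcs are free. Both new cross arcs of $N_i$ must carry at least $\max\{0,\theta-2^{i-1}\}$. By induction this amount is feasible for both, and it is optimal because their costs dominate those in $N_{i-1}$. If $C_i$ denotes the sum of their costs, then
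\[
\phi_i(\theta)=\phi_{i-1}\big(\min\{\theta,2^i-\theta\}\big)+C_i\max\{0,\theta-2^{i-1}\}.
\]
Since $C_i$ is more than twice the largest slope of $\phi_{i-1}$, the number of distinct slopes doubles at each level. Hence $\phi_k$ has $2^k$ linear pieces.

For each $\theta$, a basis $B$ determines a flow by making its bounds tight. The slack of every bound is then an affine function of $\theta$ with slope $0$ or $\pm1$, and its value at $\theta=2^k$ is the reduced cost. Let $I_B$ be the interval of those $\theta\in[0,2^k]$ for which this flow satisfies all bounds. If $B$ is feasible for $\bfb_\epsilon$, the flow is optimal on $I_B$ by duality, so $\phi_k$ is affine on $I_B$.

The initial interval contains $0$. Suppose that the current interval has right end $\theta_B<2^k$. Then the most negative reduced cost is $\theta_B-2^k$, and it is attained only by bounds that are tight at $\theta_B$. Dantzig's rule enters one of them, so the next interval contains $\theta_B$. The final interval contains $2^k$. The visited intervals therefore cover $[0,2^k]$, and at least $2^k$ bases are visited.

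\begin{thebibliography}{99}\small

\bibitem{BKS26} A.~E. Black, S. Kafer and L. Sanit\`a, Escaping degeneracy by following shadow edges, arXiv:2610.12130 (2026).

\bibitem{BGR15} T. Brunsch, A. Gro{\ss}wendt and H. R\"oglin, Solving totally unimodular LPs with the shadow vertex algorithm, Proceedings of STACS (2015).

\bibitem{Cu76} W.~H. Cunningham, A network simplex method, Mathematical Programming 11 (1976) 105--116.

\bibitem{DH16} D. Dadush and N. H\"ahnle, On the shadow simplex method for curved polyhedra, Discrete \& Computational Geometry 56 (2016) 882--909.

\bibitem{DOW55} G.~B. Dantzig, A. Orden and P. Wolfe, The generalized simplex method for minimizing a linear form under linear inequality restraints, Pacific Journal of Mathematics 5 (1955) 183--195.

\bibitem{DS19} Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, ACM Transactions on Algorithms 15 (2019).

\bibitem{DF94} M. Dyer and A. Frieze, Random walks, totally unimodular matrices, and a randomised dual simplex algorithm, Mathematical Programming 64 (1994) 1--16.

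\bibitem{FGT16} S. Fenner, R. Gurjar and T. Thierauf, Bipartite perfect matching is in quasi-NC, Proceedings of STOC (2016) 754--763.

\bibitem{GTV21} R. Gurjar, T. Thierauf and N.~K. Vishnoi, Isolating a vertex via lattices: polytopes with totally unimodular faces, SIAM Journal on Computing 50 (2021) 636--661; arXiv:1708.02222.

\bibitem{KK82} N. Karmarkar and R.~M. Karp, The differencing method of set partitioning, Technical report, University of California, Berkeley (1982).

\bibitem{KM13} T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, Mathematical Programming 137 (2013) 579--586.

\bibitem{KS24} K. Kukharenko and L. Sanit\`a, On the number of degenerate simplex pivots, Proceedings of IPCO (2024).

\bibitem{Mi16} S. Mizuno, The simplex method using Tardos' basic algorithm is strongly polynomial for totally unimodular LP under nondegeneracy assumption, Optimization Methods and Software 31 (2016) 1298--1304.

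\bibitem{MSD} S. Mizuno, N. Sukegawa and A. Deza, A primal-simplex based Tardos' algorithm, arXiv:1409.1999 (2014).

\bibitem{Na82} M. Nair, On Chebyshev-type inequalities for primes, American Mathematical Monthly 89 (1982) 126--129.

\bibitem{Or85} J.~B. Orlin, On the simplex algorithm for networks and generalized networks, Mathematical Programming Study 24 (1985) 166--178.

\bibitem{Or86} J.~B. Orlin, A dual version of Tardos's algorithm for linear programming, Operations Research Letters 5 (1986) 221--226.

\bibitem{Ox11} J. Oxley, Matroid Theory, second edition, Oxford University Press (2011).

\bibitem{Sa26} L. Sanit\`a, Polynomial sequences of Simplex pivots on 0/1-polytopes, arXiv:2611.26830 (2026).

\bibitem{SP26} Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, preprint, arXiv:2612.15390 (2026).

\bibitem{Ta86} \'E. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Operations Research 34 (1986) 250--256.

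\bibitem{Wo63} P. Wolfe, A technique for resolving degeneracy in linear programming, Journal of the Society for Industrial and Applied Mathematics 11 (1963) 205--211.

\bibitem{Za73} N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, Mathematical Programming 5 (1973) 255--266.

\end{thebibliography}

\end{document}
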